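# Fast Adversarial Training with Safe Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-step adversarial training can carry each perturbation over from one epoch to the next and advance it by one sign step. ATAS (Huang et al., 2022) makes this step inversely proportional to the $L_2$ norm of the input gradient, but its analysis covers a surrogate with no sign and a monotone step size. We ask which gradient-dependent step sizes make the signed algorithm itself converge. Call a step size rule *safe* if its limiting error vanishes with the learning rate on every smooth, strongly convex–concave problem. We show that a rule based on the magnitudes of the gradient entries is safe if and only if it depends only on the $L_1$ norm of the gradient over the unclipped pixels. With learning rate $h$, every safe rule has last-iterate duality gap $O(e^{-ht/C}+\sqrt h)$ after $t$ epochs, with no separation of time scales. Among rules that ignore clipping, only the constant step size is safe. In particular, ATAS oscillates forever on a quadratic loss with one parameter and two pixels. Changing the norm repairs it at no extra gradient cost.

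## 1 Introduction

Adversarial examples [1] are small changes to an input that alter the prediction of a model. The standard defense is adversarial training (AT) [2], which solves

$$
\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\max_{x_1,\dots,x_n\in X}\phi(\theta,x),\qquad \phi(\theta,x)=\frac1n\sum_{i=1}^n\ell_i(\theta,x_i).
$$

Here $X=[-1,1]^d$ is the rescaled $L_\infty$ budget, and $\ell_i(\theta,x_i)$ is the loss of instance $i$ under the perturbation $x_i$.

Solving the inner maximization afresh at every update is expensive. ATTA [3] instead stores $x_i$ and gives it one projected sign step per epoch. ATAS [4] adds an instance-wise step size that shrinks as the gradient norm grows, which mitigates catastrophic overfitting in experiments. The convergence analysis in [4] modifies this algorithm in two ways. It uses the gradient in place of its sign, and it uses a running maximum of the norm estimate. The authors remark that, without the maximum, ATAS might fail to converge as ADAM can.

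This leaves a design question: **what may the step size depend on, if the signed algorithm is to converge?** One might expect any rule to work once all steps are small, since every pixel always moves uphill. We show that there is essentially one admissible statistic. For every other rule, there is a problem on which the changes of step size feed an oscillation between the model and the stored perturbation, however small the learning rate is.

Our contributions are as follows. 1) We characterize the safe rules: they are the functions of the $L_1$ norm of the unclipped part of the gradient. 2) We prove a last-iterate bound for these rules, for any ratio of the two learning rates and any order of the instances. To our knowledge, this is new even for the constant sign step of ATTA. 3) We confirm the suspicion of [4] with a deterministic quadratic example, on which ATAS leaves the optimum and never settles. 4) We give two repairs with convergence guarantees: change the norm, or keep the running maximum.

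## 2 Background and Related Work

### 2.1 Fast Adversarial Training

FreeAT [5] and ATTA [3] reuse perturbations, while FGSM-RS [6] restarts them at random. All three take projected sign steps. The convergence results for AT in [7, 8] assume that the inner problem is approximately solved at each update, which one step does not ensure. Tao et al. [9] study decaying step sizes for sign-based attacks on a fixed model.

The well-known counterexamples for ADAM [10] and sign descent [11] rely on changing losses, noise or nonsmoothness. Adaptive descent ascent can also fail on nonconvex problems without separated time scales [12], and the local convergence of ADAM in zero-sum games is studied in [13]. Our counterexamples use a single smooth loss that is strongly convex and strongly concave. On such a loss, plain projected descent ascent converges whenever its steps are small.

### 2.2 Energy Methods in Games

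The closest earlier work is in evolutionary game theory. Hofbauer and Sandholm [14] prove that a family of continuous-time dynamics converges in stable games under an integrability condition. They also give a non-integrable example that cycles. Fox and Shamma [15] interpret this condition as passivity. Our energy function comes from this line of work, and from the Lyapunov functions for projected primal–dual flows, which can jump down at the boundary [16].

We go beyond these results in two ways. For the rules used in fast AT, we prove that *every* violation of integrability causes failure, and we identify the integrable rules in the presence of clipping. We also obtain rates for the discrete, discontinuous algorithm. For this we compare gradients at different times, an idea borrowed from Zames–Falb multipliers [17].

## 3 Motivation

This section is an informal calculation, and the proofs do not rely on it.

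**The Free Gradient.** Given $x\in X$ and an input gradient $g$, call pixel $j$ *clipped* if $|x_j|=1$ and $x_jg_j>0$, and *free* otherwise. Write

$$g=\xi+\nu,$$

where the *free gradient* $\xi$ keeps the free entries and $\nu$ keeps the clipped ones. A projected sign step moves only the pixels in the support of $\xi$.

**Energy Balance.** Take one instance and let the steps become infinitesimal. With $u=\nabla_\theta\ell$ and attack speed $w$, the dynamics are $\dot\theta=-u$ and $\dot x=w\,\mathrm{sgn}(\xi)$. Suppose $\ell$ is $\mu$-strongly convex in $\theta$ and concave in $x$. The mixed second derivatives cancel in $u^\top\dot u+\dot x^\top\dot g$, so between clipping events

$$
\frac{d}{dt}\frac{\|u\|_2^2}{2}+w\,\frac{d}{dt}\|\xi\|_1
=-u^\top\nabla^2_{\theta\theta}\ell\,u+\dot x^\top\nabla^2_{xx}\ell\,\dot x\le-\mu\|u\|_2^2 .
$$

If $w$ is a function of $\|\xi\|_1$, the left side is the derivative of an energy, and this energy decreases. Otherwise, $w$ can be smaller while $\|\xi\|_1$ rises than while it falls through the same values. Each oscillation then gains energy, which may outweigh the loss on the right side.

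## 4 Algorithms

A *step size rule* consists of a statistic $q(\xi,\nu)\ge0$, a map $\psi:[0,\infty)\to(0,\infty)$, and a momentum factor $\beta\in[0,1)$. The statistic is defined on pairs of vectors with disjoint supports and depends only on the absolute values of their entries. Both $q$ and $\psi$ are Lipschitz on bounded sets. We write $a=\psi\circ q$ and use $\mathrm{sgn}(0)=0$.

**Algorithm 1.** Single-step AT with stored perturbations

*Input:* a rule $(q,\psi,\beta)$, a learning rate $h$, and initial values $\theta_0$ and $x_1,\dots,x_n\in X$.

Set every $v_i=0$. In each epoch, visit every instance $i$ once, in any order, and do the following.

1. Compute $g=\nabla_x\ell_i(\theta,x_i)$ and split it as $\xi+\nu$.
2. $v_i\leftarrow\beta v_i+(1-\beta)\,q(\xi,\nu)^2$
3. $w_i\leftarrow\psi(\sqrt{v_i})$
4. $x_i\leftarrow\Pi_X[x_i+h\,w_i\,\mathrm{sgn}(g)]$
5. $\theta\leftarrow\theta-\frac hn\nabla_\theta\ell_i(\theta,x_i)$

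The scale of $\psi$ sets the ratio of the two learning rates. ATTA has constant $\psi$. ATAS has

$$q=\|g\|_2,\qquad\psi(m)=\gamma/(c+m),\qquad\gamma,c>0,$$

and initializes each $x_i$ uniformly in $X$. We propose to keep this $\psi$ and use

$$q=\|\xi\|_1 .$$

We call the result *ATAS-F*, after the free gradient. It needs no additional forward or backward pass.

**Theoretical Analysis.** We work in the following setting.

**Assumption 4.1.** Each $\ell_i$ satisfies two conditions.

1. It is $\mu$-strongly convex in $\theta\in\mathbb R^p$ and concave in $x\in X$.
2. Measure points by $\|\theta\|_2+\|x\|_\infty$ and gradients by $\|\nabla_\theta\ell_i\|_2+\|\nabla_x\ell_i\|_1$. Then the gradient is $L$-Lipschitz and has size at most $L$ at $(\theta_0,0)$.

The analysis in [4] assumes only convexity in $\theta$. Adding weight decay, as its experiments do, makes a convex loss strongly convex.

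Let $(\theta_t,x_t)$ be the iterate after $t$ epochs, and let $F^*=\min F$. Define

$$\mathrm{Gap}_t=F(\theta_t)-\min_\theta\phi(\theta,x_t)\ \ge\ F(\theta_t)-F^* .$$

A rule is **safe** if

$$\lim_{h\to0}\ \limsup_{t\to\infty}\ \big(F(\theta_t)-F^*\big)=0$$

for all initial points, all visiting orders, and all problems satisfying Assumption 4.1 with any $n,p,L,\mu$.

Our positive results hold under either of two conditions.

- **(A)** There is a function $\bar a$ with $a(\xi,\nu)=\bar a(\|\xi\|_1)$ whenever $\xi\ne0$.
- **(B)** The rule is arbitrary, but step 3 sets $w_i$ to the smallest value of $\psi(\sqrt{v_i})$ computed so far. For ATAS, this is the running maximum of $v_i$.

Let $\xi_{i,t}$ and $w_{i,t}$ be the values used for instance $i$ in the epoch that starts at $(\theta_t,x_t)$. Put $S_{i,t}=\|\xi_{i,t}\|_1$ and

$$
P_{i,t}=\int_0^{S_{i,t}}\bar a(r)\,dr\quad\text{under (A)},\qquad P_{i,t}=w_{i,t}S_{i,t}\quad\text{under (B)}.
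$$

The energy is

$$E_t=K_t+P_t,\qquad K_t=\tfrac12\|\nabla_\theta\phi(\theta_t,x_t)\|_2^2,\qquad P_t=\frac1n\sum_iP_{i,t}.$$

Below, $C$ depends only on $L,\mu,\beta$ and on the bounds and Lipschitz constants of $q,\psi,1/\psi$ on bounded sets, with the arguments of $q$ measured in $L_1$. For ATTA, ATAS-F, and ATAS under (B), it is therefore independent of $n$, $p$ and $d$.

**Lemma 4.1 (Energy Inequality).** *Suppose Assumption 4.1 and either (A) or (B) hold, and $h\le\min(1,1/L)$. If $0\le t_1-t_0\le\lceil1/h\rceil$, then*

$$E_{t_1}+2\mu h\sum_{t=t_0}^{t_1-1}K_t\le E_{t_0}+C\sqrt h .$$

The calculation of Section 3 cannot simply be applied step by step. Pixels may change direction in every epoch, and each such epoch produces an error as large as the dissipation. The proof handles these errors over windows of about $h^{-1/2}$ epochs.

**Theorem 4.1 (Convergence).** *Under the hypotheses of Lemma 4.1, for every $t\ge0$,*

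$$\mathrm{Gap}_t\le C\big(e^{-ht/C}+\sqrt h\big).$$

*In particular, for large $T$, the choice $h=C\log T/T$ gives $\mathrm{Gap}_T=O(\sqrt{\log T/T})$.*

Without the modification (B), condition (A) cannot be relaxed.

**Theorem 4.2 (Characterization of Safe Rules).** *A step size rule is safe if and only if it satisfies (A).*

*Moreover, suppose (A) fails. Then there are two smooth, strongly convex–strongly concave problems with $n=p=1$ whose robust losses have different minimizers, and an initial point from which Algorithm 1 produces the same infinite sequence of iterates on both, for all sufficiently small $h$.*

The second statement shows that averaging or early stopping cannot rescue an unsafe rule. The proofs are deferred to Appendix A.

**Comparison with the Non-adaptive Version.** Let $d\ge2$, and suppose a safe rule sees only $g=\xi+\nu$. Any $g$ with $g_1\ne0$ can be split with all pixels free, or with $\xi$ supported on the first pixel. Hence $\bar a(\|g\|_1)=\bar a(|g_1|)$, so $\bar a$ is constant. Thus *ATTA is the only safe rule that ignores clipping*.

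Both changes in ATAS-F are therefore needed. The statistic $\|g\|_1$ fails by the argument just given. The statistic $\|\xi\|_2$ fails because it varies on level sets of $\|\xi\|_1$.

## 5 A Quadratic Counterexample

The losses in Theorem 4.2 are tailored to the rule. For ATAS itself, a quadratic loss and the usual random initialization suffice, and one loss defeats a whole range of learning rate ratios.

**Setting.** Fix $c>0$, $\beta\in[0,1)$ and $0<\gamma_1\le\gamma_2$. Take $n=p=1$ and $d=2$, and let $x_1,x_2$ now denote the two pixels. For a small $\sigma>0$, put

$$N=\sigma^{-2},\qquad z=\sqrt{\gamma_1/N}\,\theta,\qquad y=1-x_2,$$

and define

$$
\ell=zx_1+\frac\sigma2(z^2-x_1^2)-Ny\Big(1-\frac z2-\frac{x_1}2\Big)-\frac{N^2}{2\sigma}y^2. \tag{1}
$$

This loss is strongly convex in $\theta$. Its Hessian in $x$ has negative trace and determinant $3N^2/4$, so it is strongly concave in $x$. The saddle point is $\theta=0$, $x=(0,1)$, and $F^*=0$.

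**Theorem 5.1 (Non-convergence of ATAS).** *Fix a sufficiently small $\sigma$. Run ATAS on (1) from the optimal parameter $\theta_0=0$ and a uniformly random perturbation. For every $\gamma\in[\gamma_1,\gamma_2]$ and all sufficiently small $h$, with probability at least $0.99$,*

$$\limsup_{t\to\infty}\big(F(\theta_t)-F^*\big)\ge\frac{\gamma_1}{4\gamma}.$$

**Mechanism.** The second pixel becomes clipped and never moves again. Its gradient nevertheless dominates $\|g\|_2$, so it sets the speed of the first pixel and sustains an oscillation. ATAS-F discards this entry of the gradient. The proof is in Appendix B.

## 6 Conclusion

A gradient-dependent step size for stored perturbations is safe exactly when it is a function of the $L_1$ norm of the free gradient. ATTA satisfies this condition, ATAS does not, and ATAS-F restores it while keeping the inverse-norm design.

These are worst-case results in the convex–concave model, without data augmentation or periodic resets. The counterexamples are ill-conditioned, and we do not claim that the term $\sqrt h$ in Theorem 4.1 is optimal. We have run no experiments, so the effect of ATAS-F on catastrophic overfitting in neural networks remains to be tested.

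## Appendix

Appendix A proves Lemma 4.1 and Theorems 4.1 and 4.2. Appendix B proves Theorem 5.1.

## A Proofs for Section 4

### A.1 Preliminary Estimates

In A.1–A.3, the constant $C$ may change from line to line, and $O(\cdot)$ hides constants of the same kind. Write

$$u_t=\nabla_\theta\phi(\theta_t,x_t),\qquad\phi_t=\phi(\theta_t,x_t),\qquad\Delta x_t=x_{t+1}-x_t,\qquad\Delta\theta_t=\theta_{t+1}-\theta_t.$$

Let $g_{i,t}=\xi_{i,t}+\nu_{i,t}$ be the gradient used in epoch $t$. For families indexed by the instances, put $\langle g,x\rangle=\frac1n\sum_ig_i^\top x_i$.

With $\eta=h/n$, step 5 is a $(1-\eta\mu)$-Lipschitz map of $\theta$ that moves $\theta_0$ by at most $2\eta L$. Hence $\|\theta-\theta_0\|_2\le2L/\mu$ throughout. All gradients are therefore $O(1)$, all speeds $w_{i,t}$ lie in $[1/C,C]$, and all variables move by $O(h)$ within an epoch. Smoothness gives

$$
\begin{gathered}
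\Delta\theta_t=-hu_t+O(h^2),\qquad\|u_{t+1}-u_t\|_2\le Ch,\\
\|g_{i,t}-\nabla_x\ell_i(\theta_t,x_{i,t})\|_1\le Ch,\qquad\|g_{i,t+1}-g_{i,t}\|_1\le Ch.
\end{gathered}\tag{2}
$$

Clipped pixels do not move, so

$$\phi_{t+1}-\phi_t=\langle\xi_t,\Delta x_t\rangle+u_t^\top\Delta\theta_t+O(h^2).\tag{3}$$

By the definition of clipping,

$$\langle\nu_t,x-x_t\rangle\le0\quad\text{for all }x\in X^n.\tag{4}$$

**Lemma A.1.** *Fix an instance and drop its index. There are numbers $\omega_t\ge0$, with sum at most $C$ over any $\lceil1/h\rceil$ consecutive epochs, such that for all $s\le t$:*

1. $S_t/C\le P_t\le CS_t$ *and* $P_{t+1}\le P_t+Ch$;
2. $\xi_t^\top\Delta x_t\ge hP_t/C-h\omega_t$;
3. $(\xi_t-\xi_s)^\top\Delta x_t\ge h(P_t-P_s)-Ch^3(t-s)^2-h\omega_t$.

*Proof.* **Variation of the free gradient.** Let $V_j(s,t)=\sum_{r=s}^{t-1}|g_{r+1,j}-g_{r,j}|$. By (2), $\sum_jV_j(s,t)\le Ch(t-s)$. We claim that

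$$|\xi_{t,j}-\xi_{s,j}|\le V_j(s,t)\quad\text{if pixel }j\text{ is free at epoch }t.\tag{5}$$

This is clear if $j$ is also free at $s$. Otherwise, let $r\in(s,t]$ be the first epoch after $s$ at which it is free. Then $x_{r,j}=x_{s,j}$, so $g_{r,j}g_{s,j}\le0$. Thus $|g_{r,j}|\le V_j(s,r)$ and $|g_{t,j}|\le V_j(s,t)$, which proves (5).

Put $D_t=\|\xi_{t+1}-\xi_t\|_1$. The quantity

$$|\xi_{t+1,j}-\xi_{t,j}|+|\xi_{t+1,j}|-|\xi_{t,j}|$$

vanishes if $j$ is clipped at $t+1$. Otherwise it is at most $2V_j(t,t+1)$, by (5). Summing over $j$ gives

$$D_t+S_{t+1}-S_t\le Ch.\tag{6}$$

So the $D_t$ sum to $O(1)$ over $\lceil1/h\rceil$ consecutive epochs.

**Momentum.** Let $q_t=q(\xi_t,\nu_t)$, let $v_t$ be the value after step 2, and put $\lambda_t=|\sqrt{v_t}-q_t|$. The triangle inequality in $\mathbb R^2$ gives

$$\lambda_t\le\sqrt\beta\,|\sqrt{v_{t-1}}-q_t|\le\sqrt\beta\,\big(\lambda_{t-1}+|q_t-q_{t-1}|\big).\tag{7}$$

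Since $|q_t-q_{t-1}|\le C(D_{t-1}+h)$, the $\lambda_t$ also sum to $O(1)$ over such a range. We take $\omega_t=C(D_t+\lambda_t)$.

**The three claims.** Claim 1 follows from (6) and the upper and lower bounds on the speeds. Under (B), we also use that $w_t$ is nonincreasing.

Let $\delta=\Delta x_t/(hw_t)\in[-1,1]^d$. We have $\delta_j=\mathrm{sgn}(\xi_{t,j})$ unless the projection shortens the step of a free pixel $j$. In that case $x_{t+1,j}=\mathrm{sgn}(\xi_{t,j})$. It follows that $\xi_{t+1,j}\xi_{t,j}\le0$, and so $|\xi_{t,j}|\le|\xi_{t+1,j}-\xi_{t,j}|$.

Hence $y=\xi_t^\top\delta\ge0$ and $y'=\xi_s^\top\delta$ satisfy

$$S_t-D_t\le y\le S_t,\qquad y'\le S_s,\qquad|y-y'|\le Ch(t-s),$$

where the last bound uses (5). Claim 2 follows from $\xi_t^\top\Delta x_t=hw_ty$.

The left side of Claim 3 equals $hw_t(y-y')$. Under (B), the claim follows from

$$P_t-P_s\le w_t(S_t-S_s)\le w_t(y-y')+CD_t .$$

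Under (A), we may take $\bar a(r)=a(re_1,0)$ for all real $r$, where $e_1$ is the first basis vector. This function is positive and Lipschitz on bounded sets. Therefore

$$P_t-P_s\le\int_{y'}^y\bar a(r)\,dr+CD_t\le\bar a(y)(y-y')+C(y-y')^2+CD_t .$$

If $\xi_t=0$, then $y=y'=0$. Otherwise $\bar a(S_t)=\psi(q_t)$, so $|\bar a(y)-w_t|\le C(D_t+\lambda_t)$. Since $y-y'$ is bounded, Claim 3 follows in both cases. ∎

Averaging over the instances gives the same statements for the averages $S_t,P_t,\omega_t$ and the pairing $\langle\cdot,\cdot\rangle$. We use that form below.

### A.2 Proof of Lemma 4.1

*Proof.* Let $k=\lceil h^{-1/2}\rceil$ and $\tau=kh$, so that $h\le\tau^2\le4h$. We bound the remainder

$$R(s,t)=\phi_t-\phi_s-\langle\xi_s,x_t-x_s\rangle-u_s^\top(\theta_t-\theta_s)$$

from both sides at $t=s+k$.

**Lower bound.** For $s\le t<s+k$, equation (3) gives

$$R(s,t+1)-R(s,t)=\langle\xi_t-\xi_s,\Delta x_t\rangle+(u_t-u_s)^\top\Delta\theta_t+O(h^2).$$

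By (2), $(u_t-u_s)^\top u_t=K_t-K_s+O(\tau^2)$. Applying Lemma A.1(3) and summing over $t$, we obtain

$$
R(s,s+k)\ge h\sum_{l=0}^{k-1}\big[(P_{s+l}-P_s)-(K_{s+l}-K_s)-\omega_{s+l}\big]-C\tau h.\tag{8}
$$

**Upper bound.** Let $t=s+k$. Concavity, (2) and (4) give

$$\phi(\theta_s,x_t)\le\phi_s+\langle\xi_s,x_t-x_s\rangle+C\tau h.$$

Strong convexity gives

$$\phi_t\le\phi(\theta_s,x_t)+u_t^\top(\theta_t-\theta_s)-\frac\mu2\|\theta_t-\theta_s\|_2^2 .$$

Add these inequalities, and use $\theta_t-\theta_s=-\tau u_s+O(\tau^2)$ and $u_t-u_s=O(\tau)$. The result is

$$R(s,s+k)\le-\tau(K_{s+k}-K_s)-\mu\tau^2K_s+C\tau h.\tag{9}$$

**Summation.** Combine (8) and (9), and divide by $\tau$:

$$
\frac1k\sum_{l=0}^{k-1}\big[(P_{s+l}-P_s)-(K_{s+l}-K_s)\big]+K_{s+k}-K_s+\mu\tau K_s
\le Ch+\frac1k\sum_{l=0}^{k-1}\omega_{s+l}.\tag{10}
$$

If $t_1-t_0\le k$, the lemma follows directly from $E_{t+1}\le E_t+Ch$ and $K_t\le C$. Otherwise put $t'=t_1-k$. For $0\le l\le k$, Lemma A.1(1) gives

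$$
\sum_{s=t_0}^{t'-1}(P_{s+l}-P_s)=\sum_{j=0}^{l-1}(P_{t'+j}-P_{t_0+j})\ge l\,(P_{t_1}-P_{t_0}-C\tau).
$$

By (2), the corresponding sum for $K$ equals $l\,(K_{t_1}-K_{t_0}+O(\tau))$. Sum (10) over $t_0\le s<t'$ and use $k\tau\le4$ to get

$$
\frac{k-1}2(P_{t_1}-P_{t_0})+\frac{k+1}2(K_{t_1}-K_{t_0})+\mu\tau\sum_{s=t_0}^{t'-1}K_s\le C .
$$

Now multiply by $2/k$. Since $P$ and $K$ are bounded, replacing the coefficients $1\pm1/k$ by $1$ costs $O(\sqrt h)$. Extending the last sum to $t_1-1$ also costs $O(\sqrt h)$. ∎

### A.3 Proof of Theorem 4.1

*Proof.* Concavity, (2) and (4) give $F(\theta_t)-\phi_t\le2S_t+Ch$. Strong convexity gives $\phi_t-\min_\theta\phi(\theta,x_t)\le K_t/\mu$.

Put $W_t=F^*-\phi_t$. Both $F^*$ and $\phi_t$ lie between $\min_\theta\phi(\theta,x_t)$ and $F(\theta_t)$. Hence, for a constant $C_1$,

$$|W_t|\le\mathrm{Gap}_t\le C_1E_t+Ch.\tag{11}$$

By (3) and Lemma A.1(2),

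$$W_{t+1}-W_t\le-hP_t/C+2hK_t+h\omega_t+Ch^2.\tag{12}$$

Let $H_t=E_t+\epsilon W_t$, where $\epsilon=\min\{\mu/2,1/(2C_1)\}$. By (11),

$$\tfrac12E_t-Ch\le H_t\le\tfrac32E_t+Ch .$$

With $m=\lceil1/h\rceil$, Lemma 4.1 and (12) imply

$$H_{t+m}\le H_t-\frac hC\sum_{s=t}^{t+m-1}E_s+C\sqrt h .$$

Lemma 4.1 also gives $E_s\ge E_{t+m}-C\sqrt h$ for each $s$ in this sum. Therefore

$$(1+1/C)\,H_{t+m}\le H_t+C\sqrt h .$$

Iterating from $H_0\le C$ yields $E_t\le C(e^{-ht/C}+\sqrt h)$ whenever $m$ divides $t$. Lemma 4.1 extends this bound to all $t$, and (11) completes the proof. ∎

### A.4 Proof of Theorem 4.2

*Proof.* Theorem 4.1 shows that (A) is sufficient. Suppose now that (A) fails.

**Step 1: two gradients with different speeds.** For a nonempty set $J$ of pixels, let $\mathcal C_J$ consist of the pairs $(\xi,\nu)$ in which $\xi$ is positive on $J$, $\nu$ is positive on $J^c$, and all other entries vanish.

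Assume that $a$ is a function $\bar a_J(\|\xi\|_1)$ on every $\mathcal C_J$. By continuity, this identity extends to the points of the closure with $\xi\ne0$. In particular, $\bar a_J(S)=a(Se_j,0)$ for every $j\in J$. Taking $J=\{1,\dots,d\}$ shows that this value is independent of $j$, so all the $\bar a_J$ coincide. Since $a$ ignores signs, (A) holds, a contradiction.

Hence some $\mathcal C_J$ contains points $(S\pi^0,\nu^0)$ and $(S\pi^1,\nu^1)$ with

$$\|\pi^0\|_1=\|\pi^1\|_1=1,\qquad a(S\pi^1,\nu^1)>a(S\pi^0,\nu^0).$$

For $\chi\in[0,1]$, let $\pi^\chi$ and $\nu^\chi$ be the linear interpolants. For real $G$ and $u$, define

$$b(G,\chi)=a(G\pi^\chi,\nu^\chi),\qquad U(G)=\int_0^{|G|}b(r,0)\,dr,\qquad\mathcal E(G,u)=\frac{u^2}2+U(G).$$

The function $b$ is positive and even in $G$. Put $E^\circ=U(3S)$.

Choose a smooth $\chi_1:\mathbb R\to[0,1]$ supported in a short interval around $S$ inside $(0,2S)$, and equal to $1$ on all but a small fraction of that interval. Let

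$$f(G)=b(G,\chi_1(G))-b(G,0),\qquad\Delta=\tfrac12\int f.$$

If the interval and the fraction are small enough, then

$$\Delta>0,\qquad\int\max(-f,0)\le\Delta,\qquad E^\circ-3\Delta>U(2S).\tag{13}$$

Consider the compact annulus $\mathcal A=\{E^\circ-3\Delta\le\mathcal E\le E^\circ\}$. On it, $|u|\le u_+:=\sqrt{2E^\circ}$. By (13), there is a $u_->0$ such that $|u|\ge u_-$ on the part of $\mathcal A$ where $|G|\le2S$.

Choose a smooth $\chi_2:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ that equals $1$ on $[u_-,u_+]$. From now on, $\chi=\chi_1(G)\chi_2(u)$.

**Step 2: the loss.** Let $B=2u_+$, and let $\sigma>0$ be a small number chosen in Step 3. Define

$$s=(\pi^0)^\top x,\qquad y=x-s\mathbf 1_J-\mathbf 1_{J^c},\qquad G=B\theta-\sigma s,\qquad u=Bs+\sigma\theta .$$

The map $(\theta,s)\mapsto(G,u)$ is invertible, with

$$\theta=\frac{BG+\sigma u}{B^2+\sigma^2},\qquad s=\frac{Bu-\sigma G}{B^2+\sigma^2}.\tag{14}$$

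So the vector-valued function

$$r(\theta,s)=\chi\cdot\big(G(\pi^1-\pi^0)+\nu^1-\nu^0\big)$$

is smooth and compactly supported. Let $\zeta$ be a smooth, compactly supported function on $\mathbb R^d$ that equals $1$ near $0$. Set

$$
\ell(\theta,x)=B\theta s+\frac\sigma2(\theta^2-s^2)+(\nu^0)^\top y+\zeta(y/\delta)\,r(\theta,s)^\top y-M\|y\|_2^2 .
$$

View this as a function of independent variables $(\theta,s,y)$. The term containing $\zeta$ has a bounded Hessian, whose $\theta\theta$ and $ss$ entries are $O(\delta)$. Choose $\delta$ so that these two entries are at most $\sigma/2$ in absolute value. Then choose $M$ so large that the Hessian in $(s,y)$ is uniformly negative definite. The map $x\mapsto(s,y)$ is affine and injective. Hence $\ell$ is strongly concave in $x$ and satisfies Assumption 4.1 for suitable $L$ and $\mu$.

Since $\mathbf 1_J^\top(\nu^0+r)=0$, on the line $y=0$ we have

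$$\partial_\theta\ell=u,\qquad\nabla_x\ell=G\pi^0+\nu^0+r=G\pi^\chi+\nu^\chi .\tag{15}$$

Start the algorithm at $\theta_0=0$ and $x=(1,\dots,1)$, which lies on this line. By (15), the pixels outside $J$ remain clipped at $1$. The pixels in $J$ have equal positions and equal gradient signs, so they move together. The iterates therefore stay on the line, and they do not depend on $\delta$ or $M$.

Whenever $|s|<1$, we have $(\xi,\nu)=(G\pi^\chi,\nu^\chi)$. Initially, $\mathcal E\ge B^2/2>E^\circ$.

**Step 3: the iterates cannot cross the annulus.** We claim that for some $\sigma>0$ and all sufficiently small $h$, every iterate satisfies $\mathcal E\ge E^\circ-3\Delta$.

Otherwise there are violating runs with $\sigma\to0$ and with $h\to0$ as fast as we wish. We may thus assume that all $O(h)$ terms tend to zero, even when their constants depend on $\sigma$.

In each run, take the segment that ends at the first violation and begins at the last earlier iterate with $\mathcal E\ge E^\circ$. Apart from its endpoints, this segment lies in $\mathcal A$. By (14), $|s|<3/4$ along it when $\sigma$ is small. No pixel of $J$ is then clipped, so $q$ changes by $O(h)$ per epoch. By (7), the speed equals $b(G,\chi)$ up to $O(h)$ and a geometrically decaying term. The total effect of the latter on $s$ is $O(h)$.

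Assign duration $h$ to each epoch and interpolate linearly. By the Arzelà–Ascoli theorem, a subsequence of the segments converges locally uniformly to a Lipschitz curve in $\mathcal A$. This curve starts on $\mathcal E=E^\circ$. It either continues forever or ends on $\mathcal E=E^\circ-3\Delta$. It satisfies

$$\dot G=-Bu,\qquad\text{and}\qquad\dot u=B\,\mathrm{sgn}(G)\,b(G,\chi)\ \text{ wherever }G\ne0 .$$

The zeros of $G$ are isolated, because $|u|\ge u_-$ there. The curve rotates about the origin at a rate bounded below, because

$$G\dot u-u\dot G=B\big(|G|\,b(G,\chi)+u^2\big).$$

Moreover, almost everywhere,

$$
\dot{\mathcal E}=\begin{cases}-f(G)\,\dot G&\text{if }u>0\text{ and }0<G<2S,\\ 0&\text{otherwise.}\end{cases}
$$

So the energy changes only while $G$ sweeps down from $2S$ to $0$. By (13), any part of a sweep loses at most $\Delta$, and a complete sweep gains $2\Delta$. At most one partial sweep precedes the first complete one. Hence the energy stays at least $E^\circ-2\Delta$ until that sweep is completed, and the curve cannot end earlier. After that sweep, the energy is at least $E^\circ+\Delta$. This is impossible in $\mathcal A$, which proves the claim.

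**Step 4: two losses with the same iterates.** Fix such a $\sigma$. By (15), the point $\theta=s=0$, $y=0$ is a saddle point of $\ell$.

Let $\zeta_0(\theta,s)$ be smooth, equal to $1$ near the origin, and compactly supported in $\{\mathcal E<E^\circ-3\Delta\}$. For small $\epsilon>0$, the loss

$$\tilde\ell=\ell+\epsilon\,\theta\,\zeta_0(\theta,s)$$

is still strongly convex and strongly concave. It has a saddle point at $y=0$, $G=0$, $u=-\epsilon$. By (14), its optimal parameter is $-\sigma\epsilon/(B^2+\sigma^2)\ne0$.

Every gradient is evaluated within $O(h)$ of an iterate. By Step 3, for small $h$ the algorithm never meets the support of $\zeta_0$, so the two runs are identical. The two robust losses are strongly convex with different minimizers. The sum of their excess values is therefore at least a positive constant at every $\theta$, and the rule is not safe. ∎

## B Proof of Theorem 5.1

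*Proof.* Put $\kappa=\gamma_1/\gamma\in[\gamma_1/\gamma_2,1]$ and $\rho=1-z/2-x_1/2$. The gradients of (1) are

$$
\partial_z\ell=x_1+\sigma z+\frac{Ny}2,\qquad g_1=z-\sigma x_1+\frac{Ny}2,\qquad g_2=N\rho+\frac{N^2y}\sigma .
$$

Assign duration $h\gamma/N$ to each epoch. Then $z$ has velocity $-\kappa\,\partial_z\ell$, and the pixels have speed $N/(c+\sqrt v)$ before projection. Throughout, $\sigma$ is chosen small first and $h$ afterwards. All estimates are uniform in $\kappa$.

Evaluating $\ell$ at $x=(\mathrm{sgn}\,z,1)$ gives

$$F(\theta)\ge|z|-\sigma/2.\tag{16}$$

With probability $0.99$, the initial perturbation has $y\ge1/50$. We assume this from now on. Note that $g_2>0$ whenever $z<1$, so in that range $y$ decreases until it reaches $0$ and then stays there.

**Step 1: the second pixel becomes clipped.** While $-2\le z\le0$ and $y\ge1/100$, the variable $z$ falls at speed at least $\kappa N/300$. The pixel speed is $O(\sigma/N)$, because $\sqrt v\ge\sqrt{1-\beta}\,g_2$. So $z$ drops below $-2$ while $y$ is still above $1/100$.

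As long as $y\ge6/N$, we have $\partial_z\ell>0$ for $z\in[-3,-2]$. Hence $z$ stays at most $-2$ until $y$ has dropped below $6/N$.

If $z$ never returns to $-1$, the theorem follows from (16). Otherwise, consider its passage through $[-2,-1]$ just before the first return. The upward speed of $z$ there is at most $2$, so the passage takes time at least $1/2-O(h)$.

During this passage, $\|g\|_2\le7N/\sigma$. After a time that vanishes with $h$, the pixel speed is therefore at least $\sigma/9$. In time $1/3$ the second pixel can travel $\sigma/27>6/N$. Thus $y=0$ when $z$ reaches $-1$.

**Step 2: the limiting motion.** Write $x=x_1$. When $y=0$ and $-2\le z\le0.9$, we have $\|g\|_2/N=\rho+O(1/N)$. The gradient changes by $O(h)$ per epoch, and the initial value of $v$ has been forgotten by now, so (7) gives $\sqrt v=\|g\|_2+O(h)$. The limit of the dynamics as $\sigma,h\to0$ is therefore

$$\dot z=-\kappa x,\qquad\dot x=\mathrm{sgn}(z)/\rho,\tag{17}$$

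with $\dot x=0$ while $x$ is clipped.

Let $k(r)=r(1-r/2)$. In each half-plane, (17) gives a linear equation for $z$ as a function of $x$:

$$
\begin{aligned}
\frac d{dx}\big(ze^{\kappa x^2/4}\big)&=\kappa\,k(x)\,e^{\kappa x^2/4}&&(z<0),\\
\frac d{dx}\big(ze^{-\kappa x^2/4}\big)&=-\kappa\,k(x)\,e^{-\kappa x^2/4}&&(z>0).
\end{aligned}\tag{18}
$$

We use $\int_0^1k=1/3$, $\int_{-1}^0k=-2/3$ and $k(r)+k(-r)=-r^2$ to follow three arcs.

*(a) Start at $z=-1$ with any $x$.* As $x$ falls to $-1$, equation (18) gives

$$-\tfrac43e^{1/4}\le ze^{\kappa x^2/4}\le-1+\tfrac23e^{1/4}<0 .$$

So $x$ reaches $-1$ with $z<0$. It stays clipped there until $z$ rises to $0$.

*(b) Start at $(z,x)=(0,1)$.* Then $z$ becomes negative, and

$$ze^{\kappa x^2/4}=-\kappa\int_x^1k(r)e^{\kappa r^2/4}\,dr .$$

At $x=0$ this gives $z\le-\kappa/3$. The integral over $[-1,1]$ is negative. So the arc returns to $z=0$ at a point $x=-x_*$ with $0<x_*<1$, where

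$$\int_{-x_*}^1k(r)e^{\kappa r^2/4}\,dr=0.\tag{19}$$

*(c) Start at $(0,-m)$, where $m=1$ or $m=x_*$.* Then $z$ becomes positive, and

$$ze^{-\kappa x^2/4}=-\kappa\int_{-m}^xk(r)e^{-\kappa r^2/4}\,dr.\tag{20}$$

The maximum of $z$ is attained at $x=0$ and is at most $2/3$. Hence $\rho\ge1/6$ along the arc.

We claim that the integral in (20) is negative at $x=1$. For $m=1$, this follows from $k(r)+k(-r)=-r^2$. For $m=x_*$, fold the integral (19) onto $[0,1]$. The folded integrand is negative on $(0,x_*)$, positive on $(x_*,1)$, and has total zero. Multiplying it by the strictly decreasing weight $e^{-\kappa r^2/2}$ makes the total negative, as claimed.

The integral in (20) first decreases and then increases in $x$, so it is negative on all of $(-m,1]$. The arc therefore reaches $x=1$ with $z>0$. It stays clipped there until it arrives at $(0,1)$.

Arcs (b) and (c) form a periodic orbit, and arc (a) followed by (c) leads into it.

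**Step 3: the iterates follow the orbit forever.** All these arcs lie in $-2<z\le2/3$, so the second pixel stays clipped near them. In this strip, the vector field (17) is Lipschitz on each side of $z=0$. The arcs cross $z=0$ transversally, and they reach $x=\pm1$ transversally at points with $z\ne0$.

Apply Gronwall's inequality between consecutive crossings. For small $\sigma$ and then small $h$, it shows that the iterates follow the entrance path, or any one revolution, to any prescribed accuracy.

The errors do not accumulate over revolutions. Each revolution ends with $x$ clipped at exactly $1$, and $x$ stays there until $g_1=z-\sigma$ changes sign. So every revolution starts from $(z,x)=(\sigma+O(h),1)$ with $\sqrt v=\|g\|_2+O(h)$.

The iterates therefore satisfy $z\le-0.3\kappa$ infinitely often. For $\sigma\le\gamma_1/(10\gamma_2)$, inequality (16) gives $F(\theta_t)\ge\kappa/4$ at each of these epochs. ∎
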